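# Expansion of Random Simple Graphs with Arbitrary Degrees at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Degree normalization is meant to stop a skewed degree distribution from appearing as cluster structure in the spectrum of a graph. We determine when it succeeds for the uniformly random simple graph $G$ with prescribed degrees, assuming only that all degrees are at least three. We prove that for large $n$, with probability $1-\delta$, every cut of $G$ is within a factor $O(\log^2(1/\delta))$ of the largest size that the same cut has in any simple graph with these degrees.

Up to this factor, the size of every cut and the conductance of $G$ are explicit functions of the degrees, and $G$ is an expander exactly when some graph with its degrees is one. Power laws with tail exponent above two give expanders. If the degrees follow Zipf's law up to total error $O(n)$, then in every simple graph with these degrees the $j$th eigenvalue of the normalized Laplacian is $O(j/\log n)$.

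## 1. Introduction

Spectral analysis of a network looks for sparse cuts and interprets them as communities. This interpretation presumes that the degrees alone would not have produced such cuts.

Mihail and Papadimitriou [15] showed that in power law graphs the leading eigenvectors of the adjacency matrix reflect the largest degrees. Dasgupta, Hopcroft and McSherry [7] responded by dividing each entry by the geometric mean of two degrees, and proved that this recovers a planted partition under skewed degrees. In their model, edge probabilities within a block are proportional to products of vertex weights. A simple graph cannot follow such a rule once two hubs would be expected to share many edges. The natural null model at this level of skew is the uniform distribution on simple graphs with the observed degrees.

In that model the degrees can create clusters even after normalization. Take three vertices adjacent to everything, a clique on $\sqrt n$ further vertices, and no other edges. This is the only graph with its degree sequence, and the clique has conductance about $3/\sqrt n$.

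In this paper we identify a one-parameter family of cuts that generalizes this example, and prove that these cuts account for every sparse cut of the random graph. The only hypothesis is minimum degree three.

### 1.1. The Bands

Let $d_1\ge\dots\ge d_n$ be the degrees on $V=\{1,\dots,n\}$, and let $\operatorname{vol}(S)=\sum_{i\in S}d_i$. For $1\le k\le n$, let $n_k$ be the number of degrees greater than $k$, and put

$$L_k=\{i:d_i\le k\},\qquad M_k=\{i:k<i\le n_k\},\qquad \beta_k=2kn_k+\operatorname{vol}(L_k)-\sum_{i\le k}d_i .$$

We call $M_k$ a *band*. If the $k$ largest vertices need nearly all the edges that $L_k$ can supply, then $M_k$ is nearly cut off. The count behind the Erdős–Gallai inequalities [9] shows that at most $\beta_k$ edges leave it.

Write $\oplus$ for symmetric difference and $\|S\|=\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}$. Define

$$\Psi(S)=\min_{I\subseteq\{1,\dots,n\}}\Big(\Big\|S\oplus\bigoplus_{k\in I}M_k\Big\|+\sum_{k\in I}\beta_k\Big),\qquad \varphi=\min\Big\{1,\ \min_{k:\,M_k\ne\emptyset}\frac{\beta_k}{\|M_k\|}\Big\}. \tag{1}$$

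Thus $\Psi(S)$ is the cost of assembling $S$ from bands and single vertices. Neither quantity depends on the graph beyond its degrees.

### 1.2. Related Work

Random regular graphs are expanders; see Bollobás [4] and, for the sharp spectral bound, Friedman [10]. Gkantsidis, Mihail and Saberi [11] proved constant conductance for sparse configuration multigraphs of minimum degree three. Dogon and Maor [8] study the second normalized eigenvalue of irregular configuration graphs. For independent edges with product probabilities, spectral gaps were obtained by Chung, Lu and Vu [5] and by Coja-Oghlan and Lanka [6]. The example above shows that unconditional expansion cannot extend to all degree sequences of simple graphs. That simplicity correlates the degrees of neighbors is well known; see Park and Newman [16].

The closest work treats uniform simple graphs with no bound on the maximum degree. Joos, Perarnau, Rautenbach and Reed [13] determined when there is a giant component. Addario-Berry and Crudele [1] proved connectivity and logarithmic diameter at minimum degree three. Addario-Berry, Reed and Yuan [3] study the probability of connectivity, and Addario-Berry, Reed and Yap [2] bound the diameter and mixing time of the giant component. We know of no earlier criterion for expansion, or estimate of all cuts, in this generality. Our basic tool is the switching method, as developed by McKay [14].

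### 1.3. The Model

A *realization* is a simple graph on $V$ in which vertex $i$ has degree $d_i$. Throughout, we assume that a realization exists and that $d_n\ge3$. The graph $G$ is a uniformly random realization.

**Notation.** For a graph $H$, let $e_H(A,B)$ count the ordered pairs in $A\times B$ that are adjacent, and put $\partial_H(S)=e_H(S,V\setminus S)$. We omit the subscript when the graph is clear. Given $S$, an edge is a *cut edge* if it has exactly one end in $S$, and an *inner edge* otherwise.

The conductance $\Phi(H)$ is the minimum of $\partial_H(S)/\|S\|$ over $S\ne\emptyset,V$. The eigenvalues of the normalized Laplacian are $0=\lambda_1(H)\le\lambda_2(H)\le\cdots$. Implied constants are absolute unless we say otherwise.

### 1.4. Statement of Results

**Theorem 1** *There is an absolute constant $C$ with the following property. For every degree sequence with $d_n\ge3$ and every $x\ge C$, with probability at least $1-e^{-\sqrt x}$,*

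$$\partial_H(S)\le\Psi(S)\le\max\{C\,\partial_G(S),\,x\}\quad\text{for all }S\subseteq V\text{ and all realizations }H. \tag{2}$$

*Moreover, for $0<\delta<1/2$ there are $n_0(\delta)$ and $C_\delta=O(\log^2(1/\delta))$ such that, if $n\ge n_0(\delta)$, then with probability at least $1-\delta$,*

$$\partial_H(S)\le\Psi(S)\le C_\delta\,\partial_G(S)\quad\text{for all }S\subseteq V\text{ and all realizations }H. \tag{3}$$

The competitor $H$ may be chosen separately for each cut. The theorem has the following spectral consequences.

**Corollary 2** *Suppose that $G$ satisfies (3), and let $H$ be any realization.*

*(a) $\Phi(H)\le\varphi\le C_\delta\Phi(G)$. In particular, $\varphi^2/(2C_\delta^2)\le\lambda_2(G)\le2\varphi$.*

*(b) $\lambda_j(H)\le3C_\delta\sqrt{\lambda_j(G)}$ for every $j$.*

*(c) If $(\sqrt{d_u}f_u)_u$ is a unit eigenvector of the normalized Laplacian of $G$ with eigenvalue $\lambda$, then $\sum_ud_u(f_u-\bar f_u)^2\le12C_\delta\sqrt\lambda$ for some $\bar f$ that depends only on $\lfloor\log_2d_u\rfloor$.*

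So normalization leaves a spectral gap exactly when $\varphi$ is bounded away from zero. Otherwise the phenomenon of [15] returns: the eigenvectors used for clustering are close to functions of the degree.

**Corollary 3** *(a) If $a(n/i)^\alpha\le d_i\le\kappa a(n/i)^\alpha$ for all $i$, where $0\le\alpha<1$ and $a>0$ may depend on $n$, then $\varphi\ge(1-\alpha)/(2\kappa)$.*

*(b) If $\sum_i|d_i-an/i|\le bn$ for fixed $a,b>0$, then every realization $H$ satisfies $\lambda_j(H)=O_{a,b}(j/\log n)$ for all $j$.*

Part (a) covers all tail exponents $1+1/\alpha>2$, at any density. Part (b) is Zipf's law, which has tail exponent two. It applies whatever partition is planted in $H$.

### 1.5. Paper Outline

Section 2.1 gives the deterministic properties of $\Psi$. Section 2.2 proves Theorem 1, and Section 2.3 proves the corollaries. Section 3 discusses limitations and open problems.

## 2. Switchings and Proof

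A *switching* replaces edges $uw,vz$ by $uz,vw$, where the four vertices are distinct and the new pairs were not edges. It preserves all degrees.

Degree three leaves little room in the counting, so we need a sharp lower bound on permanents.

**Theorem 4 (Schrijver [17], Gurvits [12])** *If $A$ is a square $0/1$ matrix and $X$ is doubly stochastic with $X_{ij}=0$ whenever $A_{ij}=0$, then*

$$\log\operatorname{per}A\ \ge\ \sum_{i,j}\big(-X_{ij}\log X_{ij}+(1-X_{ij})\log(1-X_{ij})\big).$$

The appendix derives the following consequence.

**Lemma 5** *Let $U$ be a set of vertices of degree at least two in a simple graph, $m$ of which have degree at least three. The vertices of $U$ can be assigned distinct incident edges in at least $(4/\sqrt3)^m/(e\sqrt{2|U|+1})$ ways.*

### 2.1. Cuts Forced by the Degrees

**Lemma 6** *For every realization $H$, every $k$, and every set $W$ with $|W|\le k$,*

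$$kn_k\le\beta_k\le2kn_k+e_H(L_k,V\setminus W). \tag{4}$$

*For all $S,S'$ we have $\partial_H(S)\le\Psi(S)$, $\ \varphi\|S\|\le\Psi(S)$, and $|\Psi(S)-\Psi(S')|\le\operatorname{vol}(S\oplus S')$.*

**Proof:** For any $W$,

$$\operatorname{vol}(L_k)-\operatorname{vol}(W)=e(L_k,V\setminus W)-e(V\setminus L_k,W).$$

This gives the upper bound in (4), because $\operatorname{vol}(W)\le\sum_{i\le k}d_i$. Taking $W=\{1,\dots,k\}$ gives $\beta_k\ge kn_k+e(L_k,M_k)$, which is at least both $kn_k$ and $\partial(M_k)$. The other claims follow because $\partial$ and $\|\cdot\|$ are subadditive under $\oplus$, and $\partial(S)\le\|S\|$. □

Let $V_j$ be the *class* of vertices of degree exactly $j$. Call a set *pure* if it is a union of classes.

**Lemma 7** *If $(u_i,v_i)$ are disjoint pairs with $u_i\in S$ and $v_i\notin S$, then $\sum_i\min\{d_{u_i},d_{v_i}\}\le2\Psi(S)$. For $K\ge1$, the number of pure sets with $\Psi(S)\le K$ is $e^{O(\sqrt K)}$.*

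**Proof:** Take a realization maximizing $\partial(S)$, and let $c_u$ count the cut edges at $u$. Suppose a pair $(u,v)$ has $c_u+c_v<\min\{d_u,d_v\}$. Then there are inner edges $uw$ and $vz$ with $w$ not adjacent to $v$ and $z$ not adjacent to $u$. Switching them increases the cut, a contradiction. Summing over the pairs proves the first claim.

Let $j_1<j_2<\cdots$ be the degrees that occur. A pure set is determined, up to complement, by those $j_i$ for which it separates $V_{j_i}$ from $V_{j_{i+1}}$. Applying the first claim separately to even and odd $i$ shows that these $j_i$ sum to at most $4K$. The integers up to $4K$ have $e^{O(\sqrt K)}$ partitions in total. □

### 2.2. Analysis

We first bound the lower tail of one fixed cut. By Lemma 7, this bound will suffice for a union over all pure sets. We then handle sets that split classes.

#### 2.2.1. A Fixed Cut

The next lemma compares a set $J$ with a set $A$ of lower degrees. If $J$ sends few edges into $Q$, then so does $A$, apart from edges to a small set of hubs.

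**Lemma 8** *Let $A,J,P,Q\subseteq V$, with $J$ nonempty and disjoint from $A$. Suppose the degrees are at most $\Delta$ in $A$ and at least $D$ in $J$. Let $p,q\ge t\ge1$ be integers with $t\le D|J|/100$. Assume either $A\cap P=J\cap Q=\emptyset$, or $D,|J|\ge8$. With probability at least $1-2^{-t}$, the following holds. If*

$$e(A,P)\le p,\qquad e(J,Q)\le q,\qquad e(J,V\setminus P)\le D|J|/100,$$

*then there is a set $W$ with*

$$|W|\le\frac{20q}{|J|},\qquad e(A,Q\setminus W)\le\frac{500pq}{D|J|}+\frac{40p\Delta}{D}+4t.$$

**Proof:** Start from a graph that satisfies the hypotheses but not the conclusion, and perform $t$ switchings in succession. A switching changes any $e(\cdot,\cdot)$ by at most four. So throughout the process,

$$e(A,P)\le5p,\qquad e(J,Q)\le5q,\qquad e(J,V\setminus P)\le D|J|/20.$$

Let $N[u]$ be the closed neighborhood of $u$ in the current graph. Call $u\in A$ crowded if $|N[u]\cap P|>D/4$. Such a vertex has at least $D/8$ neighbors in $P$, so at most $40p/D$ vertices are crowded. Let $W$ consist of the $w\in Q$ with $|N[w]\cap J|>|J|/2$. Each has at least $|J|/4$ neighbors in $J$, so $|W|\le20q/|J|$.

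The conclusion fails for this $W$ in the starting graph. Hence the current graph has at least $500pq/(D|J|)$ adjacent pairs $(u,w)\in A\times(Q\setminus W)$ with $u$ not crowded. For each, at least $2|J|/5$ vertices $v\in J\setminus N[w]$ have at least $D/2$ neighbors in $P$. For each such $v$, at least $D/4$ of these neighbors $z$ lie outside $N[u]$.

This gives at least $50pq$ switchings at every step. A step is undone by naming adjacent pairs $(u,z)\in A\times P$ and $(v,w)\in J\times Q$, in at most $25pq$ ways. Double counting the sequences of $t$ steps proves the lemma. □

**Lemma 9** *There is a constant $\varepsilon_1\in(0,1)$ such that, for every fixed $S$ with $K=\Psi(S)$ sufficiently large,*

$$\Pr[\partial_G(S)\le\varepsilon_1K]\le\exp(-K^{2/3}).$$

**Proof:** Put $t=\lceil K^{3/4}\rceil$, and let $2^m$ be the least power of two above $2K$. Partition $V$ by the degree ranges $[2^j,2^{j+1})$, for $1\le j<m$, and $[2^m,\infty)$. Split each part by the two sides of $S$, and call the nonempty pieces *cells*. Let $D_J$ be the lower end of the range of the cell $J$. There are $O(\log K)$ cells. By Lemma 7, at most one lies in the top range.

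Apply Lemma 8, with this $t$, to every admissible choice of the following form:

- $J$ is a cell and $D=D_J$;
- $A$ is a union of cells, or a set $L_k$ with $k\le K$;
- each of $P,Q$ is a side of $S$, or the complement of a set of at most $\sqrt K$ vertices from $\{1,\dots,K\}$;
- $p,q,\Delta$ are integers at most $8K$.

There are $e^{O(\sqrt K\log K)}$ choices, so all the implications hold with probability at least $1-\exp(-K^{2/3})$. Suppose that they hold and that $\partial(S)\le\varepsilon_1K$.

Let $c(J)$ be $t$ plus the number of cut edges at $J$, and extend $c$ additively to unions of cells. Then $c^*=c(V)\le3\varepsilon_1K$ for large $K$. We will show that $\Psi(S)=O(c^*)$, with a constant independent of $\varepsilon_1$. For small $\varepsilon_1$ this is a contradiction.

*Runs.* Put $\Lambda=10^6$, $h=\sqrt{c^*}$ and $\theta(J)=c(J)/|J|$. Call $J$ *live* if

$$D_J\ge\Lambda\theta(J)\quad\text{and}\quad\max\{D_J,|J|\}>h,$$

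and *dead* otherwise. A cell in the top range is live. The dead cells have total volume at most $2\Lambda c^*+8h^2=O(c^*)$.

Order the live cells by increasing $D_J$, and group them into maximal runs $R_1,\dots,R_r$ lying on the same side of $S$. Let $J_s$ minimize $\theta$ among the cells of $R_s$, and put $\theta_s=\theta(J_s)$.

For $s<r$, let $A$ be $R_s$ or one of its cells. Use Lemma 8 with $J=J_{s+1}$, with $Q$ the side containing $A$ and $P$ the other side, and with $p=c(A)$, $q=c(J)$, $\Delta=2D_J$. Adding the cut edges at $A$ to its conclusion, we obtain a set $U(A)$ with

$$|U(A)|\le20\theta_{s+1},\qquad e(A,V\setminus U(A))\le90c(A). \tag{5}$$

When $A$ is a cell, this gives $D_A|A|\le20\theta_{s+1}|A|+90D_A|A|/\Lambda$, so $D_A\le25\theta_{s+1}$. Therefore all degrees in $R_s$ are below $50\theta_{s+1}$, and

$$\theta_{s+1}\ge\max\{2,\Lambda\theta_s\}/25.$$

For $1\le s<r$, put $k_s=\lfloor100\theta_{s+1}\rfloor\ge87\theta_{s+1}$ and $L^s=L_{k_s}$. The $k_s$ at least double at each step. The live vertices of $L^s$ are exactly those of $R_1,\dots,R_s$.

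For a vertex $u$, the sum of the $k_s$ below $d_u$ is at most $2d_u$. If $u$ lies in a live cell $J$, this sum is also at most $200\theta(J)$. Using the first bound on dead vertices and the second on live ones,

$$\sum_{s<r}k_sn_{k_s}=O(c^*). \tag{6}$$

In particular, $V\setminus L^s\subseteq\{1,\dots,K\}$.

*Hubs.* Let $\rho$ be the largest $s<r$ with $k_s\le h$, or zero if there is none. Put $L^0=\emptyset$ and $E_0=0$, and let $Y_s$ be the set of dead vertices in $L^s\setminus L^{s-1}$. For $1\le s\le\rho$, we construct $W_s\subseteq V\setminus L^s$ with $|W_s|\le k_s$ such that $E_s=e(L^s,V\setminus W_s)$ satisfies

$$E_s\le E_{s-1}/10+95c(R_s)+\operatorname{vol}(Y_s)+k_s^2. \tag{7}$$

The last three terms sum to $O(c^*)$ over all $s\le\rho$. So (7) keeps each $E_s$ below $K$ during the induction.

For $s=1$, put $U'=W'=\emptyset$. For $s\ge2$, put $J=J_s$ and $U'=U(J)\setminus L^{s-1}$. Since $J$ is live and $D_J\le k_s\le h$, we have $|J|>h\ge|U(J)|$. By (5),

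$$e(J,V\setminus U')\le90c(J)+|J|k_{s-1}\le190c(J).$$

Now use Lemma 8 with

$$A=L^{s-1},\quad P=V\setminus W_{s-1},\quad Q=V\setminus U',\quad p=E_{s-1}+t,\quad q=190c(J),\quad\Delta=k_{s-1}.$$

This is one of the choices listed at the start. Its hypotheses hold because $D_J,|J|\ge8$, $\ \Delta\le100D_J/\Lambda$, and $e(J,W_{s-1})\le\Delta|J|$. It gives a set $W'$ with

$$|W'|\le3800\theta_s\le\theta_{s+1},\qquad e\big(L^{s-1},V\setminus(U'\cup W')\big)\le E_{s-1}/10+5t.$$

In both cases, $U(R_s)\cup U'\cup W'$ has at most $41\theta_{s+1}\le k_s$ elements. Obtain $W_s$ by removing its members in $L^s$, which have total volume at most $k_s^2$. Since $L^s=L^{s-1}\cup R_s\cup Y_s$ and $t\le c(R_s)$, inequality (7) follows.

Summing (7) gives $\sum_sE_s=O(c^*)$. Together with (4) and (6), this yields

$$\sum_{s\le\rho}\beta_{k_s}=O(c^*). \tag{8}$$

*Assembling $S$.* A vertex $i>h$ in a run $R_j$ with $j\le\rho+1$ belongs to exactly $j-1$ of the bands $M_{k_1},\dots,M_{k_\rho}$. The runs alternate sides. So $S$ agrees on all such vertices with a set $T$ that is either $\bigoplus_{s\le\rho}M_{k_s}$ or its complement.

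If there are runs after $R_{\rho+1}$, then $k_{\rho+1}>h$, and by (6) they contain $O(h)$ vertices. Thus $Z=S\oplus T$ consists of dead vertices and $O(h)$ others, so $e(Z,Z)=O(c^*)$. By Lemma 6 and (8),

$$\operatorname{vol}(Z)=e(Z,Z)+\partial(Z)\le e(Z,Z)+\partial(S)+\partial(T)=O(c^*).$$

With (8), this proves $\Psi(S)=O(c^*)$. □

#### 2.2.2. Cuts That Split Classes

Call $B$ a *minority* if it contains at most half of each class. Every set has the form $S=S^*\oplus B$, with $S^*$ pure and $B$ a minority.

**Lemma 10** *Fix $S=S^*\oplus B$ of this form, with $\mu=\operatorname{vol}(B)$ sufficiently large. Then $\Pr[\partial_G(S)\le\mu/20]\le e^{-\mu/40}$.*

**Proof:** Pair the vertices $u\in B$ with distinct vertices $v\notin B$ of the same degree. Give weight $1/d_u$ to each switching of inner edges $uw,vz$ at such a pair. As before, let $c_u$ count the cut edges at $u$.

From a graph with $c$ cut edges, the available switchings have total weight at least

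$$\sum_{(u,v)}(d_u-c_u-c_v)_+^2/d_u\ge\mu-4c.$$

Those leading to a given graph with $c+2$ cut edges have total weight at most $\sum_{(u,v)}c_uc_v/d_u\le c+2$. So, while $c+2\le\mu/10$, cut size $c+2$ is at least six times as likely as cut size $c$. Each value $c\le\mu/20$ therefore has probability at most $6^{-\lfloor\mu/40\rfloor}$. □

There are too many minorities for a union bound with this estimate. The next proof pays for their number by switching many vertices of $B$, once each.

**Lemma 11** *There is a constant $\varepsilon_2\in(0,1)$ such that the following holds for every pure $S^*$ and sufficiently large $\mu$. With probability at least $1-e^{-\mu/500}$, there is no minority $B$ of volume $\mu$ for which $S=S^*\oplus B$ has at most $\varepsilon_2\mu$ cut edges and every vertex of $B$ has at least two inner edges.*

**Proof:** Write $\varepsilon=\varepsilon_2\le1/100$. Let $\eta$ denote any quantity of order $\varepsilon\log(1/\varepsilon)\mu+\sqrt\mu\log\mu$.

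Fix $B$, and put $N_j=|V_j|$, $b_j=|B\cap V_j|$ and $b=|B|\le\mu/3$. At most $\sqrt{2\mu}$ classes meet $B$. Call a realization *bad* if it has the two stated properties for this $B$.

The weights $\binom{b_j}{t}\binom{N_j-b_j}{t}$ sum to $\binom{N_j}{b_j}$. Under these weights, $t$ has mean $b_j(1-b_j/N_j)\ge b_j/2$. By Jensen's inequality we can fix $t_j$ with

$$\binom{b_j}{t_j}\binom{N_j-b_j}{t_j}\Big(\frac43\Big)^{t_j}\ge\frac1{b_j+1}\binom{N_j}{b_j}\Big(\frac43\Big)^{b_j/2}. \tag{9}$$

Put $t=\sum_jt_j\le b$.

*Plans.* A plan for a bad graph consists of three choices.

1. Choose $T_j\subseteq V_j\cap B$ and $T_j'\subseteq V_j\setminus B$, each of size $t_j$. Call these sets *groups* and their members *movers*.
2. Assign distinct incident inner edges to all movers that have at least two inner edges. The other end of a mover's edge is its *target*.
3. Pair $T_j$ with $T_j'$ by a bijection, for each $j$.

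All but $2\varepsilon\mu$ movers have no cut edge, and hence have at least three inner edges. By Lemma 5, step 2 has at least $(16/3)^te^{-\eta}$ outcomes.

A pair $(u,v)$ with assigned edges $uw,vz$ *proposes* the edge $uz$ for $u$ and the edge $vw$ for $v$. Call the pair *exceptional* if $u$ or $v$ has a cut edge, or if another pair proposes one of the same edges.

To bound the second possibility, fix steps 1 and 2 and choose the bijections uniformly. An edge $yy'$ is proposed twice only if the partner of $y$ has target $y'$ and the partner of $y'$ has target $y$. This prescribes two distinct pairs, which occur together with probability at most $2/(t_it_j)$ when $y\in V_i$ and $y'\in V_j$.

For nonempty groups $\Gamma,\Gamma'$, let $f(\Gamma,\Gamma')$ be the fraction of the group paired with $\Gamma$ whose targets lie in $\Gamma'$. The expected number of ordered $(y,y')$ proposed twice is at most

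$$2\sum_{\Gamma,\Gamma'}f(\Gamma,\Gamma')f(\Gamma',\Gamma)\le2\sum_{\Gamma}\sum_{\Gamma'}f(\Gamma,\Gamma')\le4\sqrt{2\mu}.$$

So, for large $\mu$, at least half of the plans have at most $3\varepsilon\mu$ exceptional pairs. We keep only these plans. Their number is at least

$$e^{-\eta}\Big(\frac{16}3\Big)^t\prod_j\binom{b_j}{t_j}\binom{N_j-b_j}{t_j}t_j!. \tag{10}$$

*Executing a plan.* First switch the assigned edges of every pair that is not exceptional. The result is a simple graph.

Then consider the exceptional pairs $(u,v)$, with $u\in B$, in increasing order of $u$. Skip the pair if $v$ had a neighbor in $B$ in the original graph, or if $v$ currently has a cut edge. Otherwise, switch the assigned edge $uw$ with $vz$, where $z$ is the first neighbor of $v$ not adjacent to $u$.

This step is valid. The edge $uw$ is still present, because assigned edges are distinct and the only other edges we remove avoid $B$. Hence $u$ has at most $d_u-1$ neighbors on the side of $v$, while $v$ has $d_u$ of them. So $z$ exists. Finally, $vw$ is not an edge, because $v$ has no cut edge.

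All new edges are cut edges, and no cut edge is ever removed. The final graph $G'$ has at most $\varepsilon\mu+2b\le\mu$ cut edges.

*Recovering the graph and the plan.* Given $G'$, make the following choices.

- Mark the original cut edges, in at most $e^\eta$ ways.
- For each new edge, name the end for which it was created, in at most $4^t$ ways. This identifies the movers that were switched, say $t_j'$ in each group of class $j$.
- Pair these movers, in at most $\prod_jt_j'!$ ways. This determines the original graph.
- Name the skipped movers. There are at most $6\varepsilon\mu$. Each lies in $B$, was adjacent to $B$, or is an end of a cut edge of $G'$. So there are at most $4\mu$ candidates and $e^\eta$ choices.
- Pair the skipped movers, in at most $\prod_j(t_j-t_j')!$ ways.
- Mark the exceptional pairs and give their assigned edges. This concerns at most $6\varepsilon\mu$ movers of total degree at most $2\mu$. By the inequality of arithmetic and geometric means, there are at most $e^\eta$ choices.

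Thus $G'$ arises at most $e^\eta4^t\prod_jt_j!$ times. Comparing with (10) and using (9),

$$\Pr[G\text{ is bad}]\prod_j\binom{N_j}{b_j}\le e^{\eta}\Big(\frac34\Big)^{b/2}\Pr[\partial_G(S)\le\varepsilon\mu+2b].$$

If $b\ge\mu/50$, then $(3/4)^{b/2}\le e^{-\mu/400}$. Otherwise, Lemma 10 bounds the last probability by $e^{-\mu/40}$.

The product on the left counts the minorities with the given $(b_j)$. There are $e^{O(\sqrt\mu)}$ vectors $(b_j)$ with $\sum_jjb_j=\mu$. The total probability is therefore at most $e^{\eta-\mu/400}$, which is at most $e^{-\mu/500}$ for small $\varepsilon$ and large $\mu$. □

#### 2.2.3. Proof of Theorem 1

**Proof:** The left inequalities in (2) and (3) are in Lemma 6. Put $\varepsilon=\varepsilon_1\varepsilon_2/24$. Suppose that some $S$ has $K=\Psi(S)>x$ and $\partial_G(S)\le\varepsilon K$.

Write $S=S^*\oplus B$ as above. Lemma 7 gives $\operatorname{vol}(B)\le2K$, so $\Psi(S^*)\le3K$. For each $K$, this leaves $e^{O(\sqrt K)}$ choices of $S^*$.

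If $\operatorname{vol}(B)\le\varepsilon_1K/4$, then $\Psi(S^*)\ge K/2$ and $\partial_G(S^*)\le\varepsilon_1\Psi(S^*)$. This is the event bounded in Lemma 9.

Otherwise, repeatedly remove from $B$ a vertex $u$ with at most one inner edge. Each removal lowers the cut by at least $d_u-2\ge d_u/3$, so the total volume removed is at most $3\varepsilon K$. The remaining minority has volume $\mu\ge\varepsilon_1K/8$, and its cut has size at most $\varepsilon K\le\varepsilon_2\mu$. This is the event bounded in Lemma 11.

For a large enough $C\ge1/\varepsilon$ and all $x\ge C$, the probability that (2) fails is thus at most

$$\sum_{K>x}e^{O(\sqrt K)}\Big(e^{-(K/2)^{2/3}}+\sum_{\mu\ge\varepsilon_1K/8}e^{-\mu/500}\Big)\le e^{-\sqrt x}.$$

For (3), take $x=C_\delta=\max\{C,\log^2(2/\delta)\}$. Then (2) implies (3) whenever $G$ is connected. Connectivity is known [1], but we include a short argument.

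If $G$ satisfies (2) and is disconnected, then by Lemma 7 some nonempty $S$ of size $s\le x$ has no cut edges. Fix such an $S$ and a graph with $\partial(S)=0$. Let every vertex list three of its neighbors. The lists in $S$ cover at least $3s/2\ge s+1$ edges. Choose $s+1$ distinct ones $u_iw_i$, with $w_i$ listed by $u_i$.

For large $n$, there are at least $n^{s+1}/2$ sequences of distinct vertices $v_1,\dots,v_{s+1}\notin S$ of which none lists another. For each sequence, choose $z_i$ from the list of $v_i$, so that $z_i\ne z_j$ whenever $i\ne j$ and $u_i=u_j$. Switch every $u_iw_i$ with $v_iz_i$.

The result is simple, and its $2s+2$ cut edges determine the original graph and the sequence up to $O_x(1)$ choices. So $\Pr[\partial_G(S)=0]=O_x(n^{-s-1})$. Summing over $S$ gives $O_x(1/n)$, which is below $\delta/2$ for large $n$. □

### 2.3. Proofs of the Corollaries

**Proof of Corollary 2:** Lemma 6 gives $\Phi(H)\le\varphi$ and $\varphi\|S\|\le\Psi(S)\le C_\delta\partial_G(S)$. Cheeger's inequality $\Phi^2/2\le\lambda_2\le2\Phi$ completes (a).

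Let $F$ be any weighted graph with $\partial_F\le\gamma\,\partial_G$, and let $\mathcal E_F(f)$ be the weighted sum of $(f_u-f_v)^2$ over its edges. Suppose $\sum_ud_uf_u^2=1$, and put $g_u=f_u|f_u|$. Then

$$(f_u-f_v)^2/2\le|g_u-g_v|\le|f_u-f_v|\,(|f_u|+|f_v|).$$

Integrating the cut inequality over the level sets of $g$ and applying Cauchy–Schwarz gives

$$\mathcal E_F(f)\le3\gamma\sqrt{\mathcal E_G(f)}. \tag{11}$$

With $F=H$, the min–max principle gives (b).

For (c), within each dyadic degree range $R$, give the pair $uv$ weight $d_ud_v/\operatorname{vol}(R)$. Then $\mathcal E_F(f)=\sum_ud_u(f_u-\bar f_u)^2$, where $\bar f$ is the degree-weighted mean on each range.

A range contributes to $\partial_F(S)$ at most the volume of its side with fewer vertices. Pair those vertices with vertices on the other side of the same range. Lemma 7 then gives $\partial_F(S)\le4\Psi(S)$, so (11) applies with $\gamma=4C_\delta$. □

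**Proof of Corollary 3:** For (a), recall that $\beta_k\ge kn_k$. If $n_k=n$, then $\operatorname{vol}(V\setminus M_k)\le kn_k$. If $k<n_k<n$, then $k\ge d_{n_k+1}\ge a(n/n_k)^\alpha/2$, so

$$\operatorname{vol}(M_k)\le\frac{\kappa an^\alpha n_k^{1-\alpha}}{1-\alpha}\le\frac{2\kappa}{1-\alpha}\,kn_k.$$

For (b), let implied constants depend on $a$ and $b$, and let $k\le\sqrt n$. Summing the degrees over $n_k/2<i\le n_k$ gives $kn_k=O(n)$. Comparison with $an/i$ shows that both

$$\sum_{i\le k}d_i\qquad\text{and}\qquad\sum_i\min\{d_i,k\}=kn_k+\operatorname{vol}(L_k)$$

equal $an\log k+O(n)$. Hence $\beta_k=O(n)$ and $\operatorname{vol}(M_k)=an\log(n/k^2)+O(n)$.

We may assume that $j$ is at most a small multiple of $\log n$. Put $k_s=\lfloor n^{s/(2j)}\rfloor$ for $0\le s\le j$. The $j$ sets $M_{k_{s-1}}\setminus M_{k_s}$ are disjoint. Each has volume $\Omega(n\log n/j)$ and has $O(n)$ cut edges in every realization. Every function in the span of their indicators therefore has Rayleigh quotient $O(j/\log n)$. □

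## 3. Extensions

Minimum degree three cannot be lowered to two. Every $2$-regular graph has a bisection with at most two edges, and another realization cuts the same bisection in linearly many edges.

The constants in Theorem 1 are large, and we have not tried to optimize them. The spectral statements also lose a square root through Cheeger's inequality. It would be useful to have a formula for $\lambda_2(G)$ up to a constant factor when $\varphi$ tends to zero.

Our lower bounds concern the undirected null model. We have not treated bipartite or directed graphs, or the recovery of a planted partition. Since the bands can be computed from the degrees, a natural next question is whether adding them to the normalization of [7] recovers planted partitions under Zipf's law.

## Appendix: Proof of Lemma 5

**Proof:** Let each $u\in U$ select $g_u=\min\{3,\deg u\}$ incident edges and put weight $1/g_u$ on each. A selected edge $f$ then has total weight $1-r_f$, where $r_f\ge0$. The number of selected edges is $|U|+N$, where $N=\sum_fr_f\le2|U|$.

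Form the $0/1$ matrix recording which vertices select which edges, and add $N$ rows of ones. Its permanent is $N!$ times the number of assignments in which every vertex receives an edge it selected. Apply Theorem 4 with the weights $1/g_u$ in the vertex rows and $r_f/N$ in the added rows.

A vertex row contributes $0$ if $g_u=2$, and $\log(4/3)$ if $g_u=3$. Since $(1-y)\log(1-y)\ge-y$, the added rows contribute at least

$$N\log N-N+\sum_fr_f\log(1/r_f).$$

An edge selected by two vertices with $g_u=3$ has $r_f=1/3$. An edge selected by exactly one such vertex has $r_f\in\{1/6,2/3\}$. In each case, $r_f\log(1/r_f)$ is at least $(\log3)/6$ per such vertex, so the last sum is at least $(m/2)\log3$.

Dividing by $N!\le e\sqrt{N+1}\,(N/e)^N$ proves the lemma. □
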